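\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\abstractname}{Summary}

\title{Full-Rate Universal Secure Network Coding against\\ Eavesdroppers Who Switch Slowly at Unknown Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shioji et al.\ proved that the MRD-code-based universal secure network code leaks information when the tapped links can be re-selected, whatever parameters are used. This paper asks whether their theorem extends to an eavesdropper who switches at times of her own choice but keeps every selection, including the first and the last, for at least $T$ time slots. We show that in general it does not. For every field size $q$, network rate $n$ and number of taps $\mu<n$, there is a $T$, independent of the block length $m$, for which the same scheme is perfectly secure at the full rate $n-\mu$. It suffices to take $m\ge T$ divisible by $n$, an MRD code defined over $\F_{q^n}$, and a suitable basis of $\F_{q^m}$. With general $\F_q$-linear coset codes, $T$ can be taken polynomial in $q$ and $n$, and every $m\ge T$ is allowed. On the other side, $T\ge n$ is necessary for long blocks. Moreover, if $m$ is prime and $q\ge m^4$, the full-rate MRD-code-based scheme leaks after a single switch at any prescribed time.
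\end{abstract}

\section{Introduction}

In a network that uses network coding~\cite{ACLY}, intermediate nodes forward combinations of the symbols they receive. Suppose that such a network delivers $n$ symbols of $\F_q$ per time slot and that an eavesdropper taps $\mu$ of its links. Cai and Yeung~\cite{CY} showed that the largest rate of perfectly secret communication is then $n-\mu$. We call this the full rate.

Silva and Kschischang~\cite{SK} attained the full rate with a universal scheme, that is, one which works for every linear network code. They apply coset coding~\cite{OW} to an MRD code~\cite{GAB} over $\F_{q^m}$, and send the result over $m$ time slots. Their security proof needs the tapped links to stay fixed during these slots.

Shioji, Matsumoto and Uyematsu~\cite{SMU} observed that this assumption can fail, for instance when a packet is cut into fragments that take different routes. They let the eavesdropper re-select the links in every slot, and proved that no choice of the parity check matrix or of the basis of $\F_{q^m}$ makes the scheme secure. At the full rate their attack needs only one switch. That switch, however, is followed by a selection which lasts for a single slot, whereas fragments may be long. This leads to the question studied here. Does the impossibility persist when every selection must be kept for a long time, while the switching times remain unknown?

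Earlier constructions for moving taps do not answer this question. Matsumoto~\cite{MAT} allows a switch in every slot, but accepts nonzero leakage and a rate below $n-\mu$. If switches occur only at known times at least $n$ slots apart, one can use the scheme of~\cite{SK} separately between them. Mart\'{\i}nez-Pe\~nas and Kschischang~\cite{MPK} obtain perfect secrecy and optimal rate even when a total budget of taps is spread arbitrarily over several shots, but the boundaries of the shots are again known to the code designer. With unknown boundaries, it is easy to get perfect secrecy by giving up a fraction of about $n/T$ of the rate, where $T$ is the minimum duration of a selection (Section~\ref{sec:example}). We know of no earlier universal scheme that keeps both the full rate and perfect secrecy in this situation.

We show that no rate has to be given up. If the MRD code is defined over a subfield $\F_{q^L}$, $L\ge n$, then for every sufficiently large multiple $m$ of $L$ a suitable basis of $\F_{q^m}$ secures the scheme of~\cite{SK} itself. The required $T$ does not depend on $m$, although our bound on it is exponential in $\mu(n-\mu)$ (Theorem~\ref{thm:basis}). General $\F_q$-linear coset codes reduce $T$ to a polynomial in $q$ and $n$ (Theorem~\ref{thm:poly}). Both results require the first and the last selection to last $T$ slots as well. A standard argument shows that $T\ge n$ is necessary for long blocks (Theorem~\ref{thm:short}). Finally, some restriction on $m$ is needed in Theorem~\ref{thm:basis} if $T$ is small compared with $q$. For prime $m$ and $q\ge m^4$, the full-rate impossibility theorem of~\cite{SMU} does extend, to one switch at any prescribed time (Theorem~\ref{thm:prime}).

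The construction exploits the fact that a leak is a nonzero solution of a linear system whose coefficients include the eavesdropper's coding vectors. We design the code so that this system carries out a computation. The slots before a switch supply the old coding vectors, the slots after it supply the new ones, and the result removes the leak at the switch. The sender never learns these vectors. The general idea of embedding a computation in a linear system goes back to Valiant's universality theorem for the determinant~\cite{VAL}.

Section~2 fixes the notation and recalls the universal code. Section~3 defines the eavesdropping model and gives a small example. Section~4 describes the construction, and Section~5 proves the four theorems. Section~6 concludes the paper.

\section{Preliminaries}

This section collects the facts on coset coding that we need. Throughout, $1\le\mu<n$, $k=n-\mu$ and $V=\F_q^n$. Entropies are taken to base $q$.

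\subsection{Network Coding}

The sender encodes a uniformly distributed secret $S$, using private randomness, into
\[
\bar X=(X^{(1)},\dots,X^{(m)})\in V^m ,
\]
and sends $X^{(t)}$ in slot $t$. The network code is linear and feasible, and there are no delays or errors, so every receiver recovers $\bar X$. Let the rows of $B_t\in\F_q^{\mu\times n}$ be the global coding vectors of the links tapped in slot $t$. The eavesdropper observes
\[
\tilde W=(B_1X^{(1)},\dots,B_mX^{(m)}).
\]
The rate of the scheme is $H(S)/m$.

\subsection{Coset Coding}

Regard $c=(c_1,\dots,c_m)\in V^m$ as the linear form $\sum_t c_t\cdot X^{(t)}$. An $\F_q$-subspace $C\subseteq V^m$ defines a coset coding scheme as follows. The secret prescribes the values of a basis of $C$, and $\bar X$ is uniform among the vectors having these values. We call $C$ the \emph{dual code} of the scheme. The rate is $(\dim C)/m$.

Here $\bar X$ is uniform on $V^m$. Two families of linear forms in a uniform vector are statistically independent exactly when their spans meet trivially. This gives the familiar criterion (cf.~\cite{SK})
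\begin{equation}\label{eq:criterion}
I(S;\tilde W)=0\iff C\cap(U_1\times\dots\times U_m)=\{0\},
\end{equation}
where $U_t\subseteq V$ is the row space of $B_t$.

\subsection{Universal Secure Network Code}\label{sec:universal}

Let $m\ge n$, let $H\in\F_{q^m}^{k\times n}$ be a parity check matrix of an $[n,\mu]$ MRD code, and let $\alpha_1,\dots,\alpha_m$ be a basis of $\F_{q^m}$ over $\F_q$. The \emph{MRD scheme} of~\cite{SK} chooses $X\in\F_{q^m}^n$ uniformly subject to $HX=S$, and expands it as $X=\sum_t\alpha_tX^{(t)}$. It has rate $k$, and $I(S;\tilde W)=0$ whenever $B_1=\dots=B_m$~\cite{SK}.

The $\F_q$-linear forms in $S$ are $\Tr(\xi^THX)$ with $\xi\in\F_{q^m}^k$, where $\Tr$ is the trace to $\F_q$. Applying $\Tr$ to vectors entrywise, the dual code is therefore
\begin{equation}\label{eq:dual}
C=\{(\Tr(\alpha_1y),\dots,\Tr(\alpha_my))\mid y\text{ in the row space of }H\}.
\end{equation}

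Now fix $L\ge n$ and an MRD scheme over $\F_{q^L}$, with parity check matrix $H$ and dual code $C_0\subseteq V^L$. By Eq.~(\ref{eq:criterion}) and a count of dimensions, $V^L=C_0\oplus U^L$ for every $\mu$-dimensional subspace $U\subseteq V$. Let $P_U:V^L\to C_0$ be the projection along $U^L$. For $x\in C_0$ and $y\in V^L$ we have
\begin{equation}\label{eq:gate}
x-y\in U^L\iff x=P_Uy .
\end{equation}

A matrix $M\in\F_q^{m\times m}$ acts on $V^m$ through the slot index, by $(Mc)_t=\sum_sM_{ts}c_s$. This action preserves $U^m$ for every subspace $U$. We write $\mathcal M$ for the algebra $\F_q^{L\times L}$ acting on $V^L$ in this way.

\begin{lemma}\label{lem:basis}
Let $m=LN$. Then $H$ is also a parity check matrix of an MRD code over $\F_{q^m}$. For every invertible $M\in\F_q^{m\times m}$, there is a basis of $\F_{q^m}$ for which the MRD scheme with this $H$ has the dual code $M(C_0^N)$.
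\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_N$ be a basis of $\F_{q^m}$ over $\F_{q^L}$. Write $X=\sum_j\omega_jX_j$ with $X_j\in\F_{q^L}^n$, so that $HX=\sum_j\omega_jHX_j$. If $HX=0$, then $HX_j=0$ for all $j$, and the rank of $X$ is at least that of each $X_j$. So the minimum rank distance is still $k+1$. The products of the $\omega_j$ with the given basis of $\F_{q^L}$ form a basis $\alpha$ whose dual code is $C_0^N$. By Eq.~(\ref{eq:dual}), the basis $M\alpha$ has the dual code $M(C_0^N)$.
\end{proof}

\section{Slow Eavesdropping Model}

We now introduce a model that lies between those of~\cite{SK} and~\cite{SMU}.

\subsection{Model Definition}

Let $1\le T\le m$. A sequence of length $m$ is \emph{$T$-slow} if $\{1,\dots,m\}$ can be split into intervals of length at least $T$ on each of which the sequence is constant. We call $T$ the dwell time. The intervals are chosen by the eavesdropper, who knows the code, and their number is not otherwise limited.

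\begin{definition}[universal $T$-slow security]
A scheme is universally $T$-slow secure if $H(S|\bar X)=0$, and $I(S;\tilde W)=0$ for every $T$-slow sequence $B_1,\dots,B_m\in\F_q^{\mu\times n}$.
\end{definition}

For $T=m$ this is the universal security of~\cite{SK}. For $T=1$ it is the universal $m$-strong security of~\cite{SMU}. The definition also covers an eavesdropper who builds her $T$-slow sequence adaptively. Indeed, for a fixed deterministic strategy, an observation $w$ determines the matrices $B_t$ that were used. The probability of $w$ given $S=s$ is the same as when these matrices are fixed in advance, so it does not depend on $s$.

A $T$-slow sequence of $\mu$-dimensional subspaces of $V$ will be called a \emph{$T$-slow pattern}. A row space of smaller dimension can be enlarged throughout its interval. Hence a coset coding scheme is universally $T$-slow secure exactly when the right side of Eq.~(\ref{eq:criterion}) holds for all $T$-slow patterns.

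\subsection{Code Example}\label{sec:example}

Take the example of~\cite{SMU}, with $q=n=L=2$, $\mu=1$, $H=[1,\alpha]$ and the basis $(\alpha,1)$, where $\alpha^2=\alpha+1$. Writing vectors of $V$ as bit strings,
\[
C_0=\{0,a,b,a+b\},\qquad a=(10,11),\quad b=(11,01).
\]
Put $U=\langle 10\rangle$ and $U'=\langle 11\rangle$. The repeated code $C_0^N$ leaks the form $a$ if the eavesdropper switches from $U$ to $U'$ in the middle of a block, however long she waits before and after.

For any $C_0$ there is a simple remedy that costs rate. Suppose that $L\mid T$ and $T\mid m$. Divide the blocks into groups of $T/L$, and keep only those words of $C_0^N$ whose blocks sum to zero in each group. A $T$-slow pattern switches inside at most one block of a group. A leaked word vanishes on the other blocks, and hence on that block too. The rate is $k(1-L/T)$.

If $U$ and $U'$ are known, no loss is needed. In the example, define a linear map $Z:C_0\to V^2$ by $Za=(00,10)$ and $Zb=0$, and consider the words
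\[
(x_1-z,\;x_2-z)\in V^4,\qquad x_1,x_2\in C_0,\quad z=Z(x_1-x_2).
\]
Suppose such a word lies in $U^\tau\times U'^{\,4-\tau}$. If $z\neq0$, one of its two blocks is $a-z=(10,01)$ or $a+b-z=(01,00)$, which is impossible because $01\notin U\cup U'$. So $z=0$ and $x_1-x_2\in\{0,b\}$. A block without a switch must vanish, and $b$ contains $01$, so $x_1=x_2=0$.

This full-rate code thus withstands a switch from $U$ to $U'$ at any time. The difficulty is that $Z$ depends on $U$ and $U'$.

\section{Code Construction}

In this section we build one fixed code that behaves, near each switch, as if the appropriate map $Z$ had been chosen. Below, $(U,U')$ ranges over the ordered pairs of $\mu$-dimensional subspaces of $V$.

\subsection{Repairs and Programs}

\begin{definition}[repair]\label{def:repair}
A linear map $Z:C_0\to V^L$ is a repair for $(U,U')$ if, for every $0\le\tau\le2L$, the only $x_1,x_2\in C_0$ with
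\[
(x_1-z,\;x_2-z)\in U^\tau\times U'^{\,2L-\tau},\qquad z=Z(x_1-x_2),
\]
are $x_1=x_2=0$.
\end{definition}

Let $\mathcal B$ be either $\mathcal M$ or the algebra $\End(V^L)$ of all $\F_q$-linear maps on $V^L$.

\begin{definition}[program]
A program of length $r\ge1$ over $\mathcal B$ consists of signs $\epsilon_1,\dots,\epsilon_r\in\{-1,+1\}$, operators $A_{ij}\in\mathcal B$ for $0\le j<i\le r$, and operators $A_0,\dots,A_r\in\mathcal B$. Given $(U,U')$ and $s_0\in C_0$, its $i$-th step computes
\[
s_i=\begin{cases}
P_U\sum_{j<i}A_{ij}s_j&\text{if }\epsilon_i=-1,\\[1mm]
P_{U'}\sum_{j<i}A_{ij}s_j&\text{if }\epsilon_i=+1,
\end{cases}
\]
and its output is $Z_{U,U'}s_0=\sum_{j=0}^rA_js_j$. The program is repairing if $Z_{U,U'}$ is a repair for $(U,U')$ for every pair.
\end{definition}

The signs and the operators of a program do not depend on $(U,U')$.

\subsection{Embedding a Program in the Code}

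\begin{lemma}\label{lem:embed}
Suppose that there is a repairing program of length $r$ over $\mathcal B$. Let $T=12Lr$ and $m=LN\ge T$. Then there is an $N\times N$ matrix $M$ with entries in $\mathcal B$ such that, for every $T$-slow pattern,
\[
x\in C_0^N,\quad Mx\in U_1\times\dots\times U_m\quad\Longrightarrow\quad x=0 .
\]
In particular, $M(C_0^N)$ is the dual code of a universally $T$-slow secure scheme of rate $k$.
\end{lemma}

\begin{proof}
Divide the slots consecutively into \emph{blocks} of $L$ slots, the blocks into \emph{units} of four blocks, and the units into \emph{groups} of $r$ units. There are $N'=\lfloor N/(4r)\rfloor$ groups, each of $T/3$ slots. Fewer than $4r$ blocks are left over at the end.

Let $x_{g,i,1},\dots,x_{g,i,4}$ be the blocks of $x$ in unit $i$ of group $g$, and put
\[
\sigma_g=\sum_{i=1}^r(x_{g,i,1}-x_{g,i,2}+x_{g,i,3}-x_{g,i,4}),\qquad
o_{g,i}=x_{g,i,1}-x_{g,i,3}.
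\]
Each group $g$ with $2\le g\le N'-1$ gets its own copy of the program. Step $i$ of copy $g$ is \emph{hosted} by the unit $(g+\epsilon_i,i)$. A unit $(g,i)$ can host only step $i$ of copy $g-\epsilon_i$, so it hosts at most one step. For these $g$ and $1\le i\le r$, define
\begin{align*}
s_{g,0}&=\sigma_g,& s_{g,i}&=o_{g+\epsilon_i,i},\\
z_g&=\sum_{j=0}^rA_js_{g,j},& h_{g+\epsilon_i,i}&=\sum_{j<i}A_{ij}s_{g,j}.
\end{align*}
Set all remaining $z_g$ and $h_{g,i}$ to zero. On the unit $(g,i)$, let $Mx$ be
\[
(x_{g,i,1}-z_g-h_{g,i},\quad x_{g,i,2}-z_g-h_{g,i},\quad x_{g,i,3}-z_g,\quad x_{g,i,4}-z_g),
\]
and on the leftover blocks let $Mx$ equal $x$. These formulas define a matrix $M$ over $\mathcal B$.

Now let $x\in C_0^N$ and $Mx\in U_1\times\dots\times U_m$ for a $T$-slow pattern. Call a set of slots \emph{steady} if the pattern is constant on it. If the unit $(g,i)$ is steady with value $U$, then Eq.~(\ref{eq:gate}) gives
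\begin{equation}\label{eq:steady}
x_{g,i,1}=x_{g,i,2}=P_U(z_g+h_{g,i}),\qquad x_{g,i,3}=x_{g,i,4}=P_Uz_g .
\end{equation}
Such a unit contributes nothing to $\sigma_g$, and it satisfies
\begin{equation}\label{eq:host}
o_{g,i}=P_Uh_{g,i},
\end{equation}
whatever $z_g$ is. In particular, $\sigma_g=0$ for every steady group.

Consider a group $g$ that is not steady, and a switch from $U$ to $U'$ inside it. The switch is preceded by $T$ slots with value $U$ and followed by $T$ slots with value $U'$. So it is the only switch inside the group. Also, the groups $g-2,g-1$ exist and are steady with value $U$, and the groups $g+1,g+2$ exist and are steady with value $U'$. At most one unit of group $g$ is unsteady. We prove two claims.

\smallskip\noindent\emph{Claim 1: If the unit $(g,i)$ is unsteady, then $h_{g,i}=0$.}
This holds by definition if the unit hosts no step. Otherwise it hosts step $i$ of copy $g'=g-\epsilon_i$. The group $g'$ is steady, so $s_{g',0}=0$. Each step $j<i$ of this copy is hosted by a unit with index $j\ne i$ in one of the groups $g-2,g,g+2$, and every such unit is steady. By Eq.~(\ref{eq:host}) and induction, $s_{g',j}=0$ for all $j<i$. Hence $h_{g,i}=0$.

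\smallskip\noindent\emph{Claim 2: $\sigma_g=0$, and $x$ vanishes on the unsteady unit of group $g$ if there is one.}
The steps of copy $g$ are hosted by the steady groups $g-1$ and $g+1$. By Eq.~(\ref{eq:host}), the $s_{g,i}$ are exactly the values that the program computes from $(U,U')$ and $\sigma_g$. Therefore
\begin{equation}\label{eq:feedback}
z_g=Z_{U,U'}\sigma_g .
\end{equation}
Split each unit of group $g$ into two halves, consisting of blocks $1,2$ and blocks $3,4$. The same vector is subtracted from both blocks of a half. By Eq.~(\ref{eq:gate}), the two blocks of $x$ in a steady half are equal, and contribute nothing to $\sigma_g$. If all halves are steady, then $\sigma_g=0$.

Otherwise exactly one half is unsteady, and $\sigma_g$ is the difference of its two blocks of $x$. By Claim~1, the vector subtracted from them is $z_g$. By Eq.~(\ref{eq:feedback}) and Definition~\ref{def:repair}, both blocks vanish, so again $\sigma_g=0$.

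In either case $z_g=0$. Together with Claim~1, this shows that nothing is subtracted in an unsteady unit. So $x$ also vanishes on the steady halves of that unit, which proves Claim~2.

\smallskip
We now know that $\sigma_g=0$ for all groups. Moreover, in every unit $h_{g,i}=0$ implies $o_{g,i}=0$, by Eq.~(\ref{eq:host}) or Claim~2. Induction over the steps of each copy shows that all $s_{g,i}$, $h_{g,i}$ and $z_g$ vanish. Thus $x$ vanishes on the steady units by Eq.~(\ref{eq:steady}), and on the other units by Claim~2. The leftover blocks lie within the last $T$ slots and are steady, so $x$ vanishes there by Eq.~(\ref{eq:gate}). Hence $x=0$.

Finally, the implication shows that $M$ is injective on $C_0^N$, so $\dim M(C_0^N)=km$.
\end{proof}

\subsection{A Sufficient Condition for Repair}

Fix $(U,U')$ and write $P=P_U$, $P'=P_{U'}$ and $D=P'-P$. For $A\in\mathcal M$, define operators on $C_0$ by
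\[
\rho(A)=PA|_{C_0},\qquad \rho'(A)=P'A|_{C_0},\qquad \delta(A)=\rho'(A)-\rho(A)=DA|_{C_0}.
\]
Since $A$ preserves the kernels of $P$ and $P'$, we have
\begin{equation}\label{eq:intertwine}
PA=\rho(A)P,\qquad P'A=\rho'(A)P' .
\end{equation}
It follows that $\rho$ and $\rho'$ are homomorphisms of algebras with identity. For $0\le\tau\le L$, let $\Pi_\tau\in\mathcal M$ keep the first $\tau$ slots and set the others to zero. Put $p_\tau=\rho(\Pi_\tau)$ and $p'_\tau=\rho'(\Pi_\tau)$.

\begin{lemma}\label{lem:condition}
Let $Z:C_0\to V^L$ be linear and put $K=1+DZ$. Suppose that, for every $0\le\tau\le L$, each of the systems
\begin{align}
(1-p'_\tau)\sigma&=0,& p_\tau K\sigma&=0,\label{eq:sysA}\\
p_\tau\sigma&=0,& (1-p'_\tau)K\sigma&=0\label{eq:sysB}
\end{align}
has only the solution $\sigma=0$ in $C_0$. Then $Z$ is a repair for $(U,U')$.
\end{lemma}

\begin{proof}
If $v\in U^\tau\times U'^{\,L-\tau}$, then $\Pi_\tau v\in U^L$ and $(1-\Pi_\tau)v\in U'^{\,L}$. By Eq.~(\ref{eq:intertwine}),
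\[
p_\tau Pv=0,\qquad (1-p'_\tau)P'v=0 .
\]
Let $x_1,x_2,z,\tau$ be as in Definition~\ref{def:repair}, and put $\sigma=x_1-x_2$.

If $\tau\le L$, then $x_2=P'z$. The vector $v=x_1-z=\sigma+P'z-z$ has $P'v=\sigma$ and $Pv=K\sigma$. So $\sigma$ solves (\ref{eq:sysA}).

If $\tau>L$, then $x_1=Pz$. The vector $v=z-x_2=\sigma+z-Pz$ has $Pv=\sigma$ and $P'v=K\sigma$. So $\sigma$ solves (\ref{eq:sysB}) with $\tau-L$ in place of $\tau$.

In both cases $\sigma=0$. Hence $z=0$, and then $x_1=x_2=0$.
\end{proof}

The next two lemmas provide such operators $K$. A generic choice would do over a large field, but we need every field, including $\F_2$.

\begin{lemma}\label{lem:orders}
Let $(a_1,b_1),\dots,(a_d,b_d)$ be a list in which both $(a_j)$ and $(b_j)$ are permutations of $1,\dots,d$. Over any field there is a $d\times d$ matrix $Y$ such that, for every $j$, both the leading $j\times j$ submatrix and the submatrix with rows $a_1,\dots,a_j$ and columns $b_1,\dots,b_j$ are nonsingular.
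\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being empty. If the list contains $(d,d)$, delete that pair, take a matrix $Y'$ for the shorter list, and put $Y=\diag(Y',1)$.

Otherwise the list contains pairs $(d,b)$ and $(a,d)$ with $a,b<d$. Replace the earlier of the two by $(a,b)$, delete the later, and take a matrix $Y'$ for the resulting list. Start from $\diag(Y',1)$. If $(d,b)$ was the earlier pair, add row $a$ to row $d$. If not, add column $b$ to column $d$. Call the result $Y$. Its leading minors are those of $Y'$, together with $\det Y=\det Y'$.

For the other submatrices, assume by symmetry that $(d,b)$ was earlier. A prefix of the list that contains neither pair gives a prefix submatrix of $Y'$. So does a prefix that contains only $(d,b)$, because row $d$ agrees with row $a$ outside column $d$. For a prefix that contains both pairs, subtract row $a$ from row $d$. Up to the order of rows and columns, this leaves the direct sum of a prefix submatrix of $Y'$ and the entry $1$.
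\end{proof}

\begin{lemma}\label{lem:flags}
Let $Q$ be a $d$-dimensional vector space over any field. Let $F_0\subseteq\dots\subseteq F_L$ and $G_0\supseteq\dots\supseteq G_L$ be subspaces with $\dim F_\tau+\dim G_\tau=d$. Then $Q$ has an automorphism $Y$ such that
\[
YF_\tau\cap G_\tau=\{0\}\quad\text{and}\quad YG_\tau\cap F_\tau=\{0\}\qquad\text{for all }\tau .
\]
\end{lemma}

\begin{proof}
We first choose a basis adapted to both chains, as in the Bruhat decomposition. Take bases $(\phi_i)$ and $(\psi_j)$ of $Q$ such that each $F_\tau$ is spanned by an initial segment of $(\phi_i)$, and each $G_\tau$ by an initial segment of $(\psi_j)$. Let $w(i)$ be the least $j$ for which
\begin{equation}\label{eq:bruhat}
(\phi_i+\langle\phi_1,\dots,\phi_{i-1}\rangle)\cap\langle\psi_1,\dots,\psi_j\rangle
\end{equation}
is nonempty, and let $e_i$ be an element of this set for $j=w(i)$. The coefficient of $\psi_{w(i)}$ in $e_i$ is nonzero. If $w(i')=w(i)$ with $i'<i$, then subtracting a multiple of $e_{i'}$ from $e_i$ would contradict the minimality of $w(i)$. So $w$ is a permutation. With $\pi(j)=w^{-1}(d+1-j)$ and $f=\dim F_\tau$, we get
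\[
F_\tau=\langle e_j\mid j\le f\rangle,\qquad G_\tau=\langle e_{\pi(j)}\mid j>f\rangle .
\]

Write $Y$ in the basis $(e_i)$. The first condition holds if the submatrix with rows $\pi(1),\dots,\pi(f)$ and columns $1,\dots,f$ is nonsingular. The second holds if the submatrix with rows $f+1,\dots,d$ and columns $\pi(f+1),\dots,\pi(d)$ is nonsingular. These are prefix submatrices for the lists $(\pi(j),j)_{j=1,\dots,d}$ and $(j,\pi(j))_{j=d,\dots,1}$. Renumber the rows so that the first list becomes the diagonal, and apply Lemma~\ref{lem:orders}.
\end{proof}

We will apply Lemma~\ref{lem:flags} to spaces $Q$ on which $\mathcal M$ acts through both $\rho$ and $\rho'$, with
\begin{equation}\label{eq:chains}
F_\tau=p'_\tau Q,\qquad G_\tau=(1-p_\tau)Q .
\end{equation}
The $L$ idempotents $\Pi_\tau-\Pi_{\tau-1}$ are orthogonal, are conjugate in $\mathcal M$, and sum to $1$. Under either action each of them therefore has rank $(\dim Q)/L$, so the hypothesis on dimensions holds. The conclusion then says that (\ref{eq:sysA}) and (\ref{eq:sysB}), with $K=Y$, have only the zero solution in $Q$.

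\section{Security Analysis}

We now produce repairing programs, first over $\mathcal M$ and then over $\End(V^L)$. After that we give two results in the opposite direction.

\subsection{Proof of Security for a Suitable Basis}

\begin{lemma}\label{lem:algebra}
There is a repairing program over $\mathcal M$ of length $16k^2L^2q^{2k\mu}$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the direct sum of one copy of $C_0$ for each pair $(U,U')$. Let $\rho(A)$ and $\rho'(A)$ act on each summand as defined for its pair. Let $\mathcal A$ be the $\F_q$-algebra generated by these operators for all $A\in\mathcal M$. There are fewer than $4q^{k\mu}$ subspaces of dimension $\mu$ in $V$, and $\mathcal A$ preserves each summand. Hence
\begin{equation}\label{eq:dimA}
\dim\mathcal A\le16q^{2k\mu}(kL)^2 .
\end{equation}
The right ideal $\mathcal J=\sum_{A}\delta(A)\mathcal A$ is a two-sided ideal, because
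\[
\rho(A)\delta(B)=\delta(AB)-\delta(A)\rho'(B),\qquad
\rho'(A)\delta(B)=\delta(AB)-\delta(A)\rho(B).
\]

We first find $K\in1+\mathcal J$ for which (\ref{eq:sysA}) and (\ref{eq:sysB}) have only the zero solution in $\mathcal W$. Let $Q$ range over the simple $\mathcal A$-modules up to isomorphism. By Wedderburn's theorems, each $\Delta_Q=\End_{\mathcal A}(Q)$ is a finite field, and the natural map
\[
\mathcal A\longrightarrow\prod_Q\End_{\Delta_Q}(Q)
\]
is onto. The factors are simple rings, so the image of $\mathcal J$ is the product of the factors with $\mathcal JQ\ne0$.

If $\mathcal JQ\ne0$, let $Y_Q$ be given by Lemma~\ref{lem:flags} over $\Delta_Q$, for the chains (\ref{eq:chains}). If $\mathcal JQ=0$, put $Y_Q=1$. In the latter case $p_\tau=p'_\tau$ on $Q$, so both systems again have only the zero solution in $Q$. Choose $K\in1+\mathcal J$ acting as $Y_Q$ on every $Q$.

Suppose that a nonzero $\sigma\in\mathcal W$ solves one of the systems. Take a composition series of $\mathcal W$, and its smallest term containing $\sigma$. The image of $\sigma$ in the corresponding simple quotient is a nonzero solution, which is a contradiction. So $K$ has the required property.

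It remains to obtain $K$ from a program. Build a basis $R_0=1,R_1,\dots,R_r$ of $\mathcal A$ by adjoining, as long as possible, an element $R_i=\rho(A)R_j$ or $R_i=\rho'(A)R_j$ with $j<i$ that lies outside the current span. When this stops, the span contains $1$ and is closed under left multiplication by the generators, so it equals $\mathcal A$. Each adjunction is one step of a program over $\mathcal M$, with $s_i=R_is_0$.

Since $\delta$ is linear, we can write $K=1+\sum_j\delta(A_j)R_j$ with $A_j\in\mathcal M$. Use these $A_j$ as the output operators. On the summand of $(U,U')$ we then have
\[
1+DZ_{U,U'}=1+\sum_jDA_jR_j=K .
\]
By Lemma~\ref{lem:condition} the program is repairing. By Eq.~(\ref{eq:dimA}), we can pad it with unused steps to the stated length.
\end{proof}

\begin{theorem}\label{thm:basis}
Let $q$ be any prime power, $1\le\mu<n\le L$ and $k=n-\mu$. Let $H$ be a parity check matrix of any $[n,\mu]$ MRD code over $\F_{q^L}$, and put
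\[
T=192\,k^2L^3q^{2k\mu}.
\]
For every multiple $m\ge T$ of $L$, there is a basis of $\F_{q^m}$ for which the MRD scheme with parity check matrix $H$ is universally $T$-slow secure. Its rate is $n-\mu$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:embed} and~\ref{lem:algebra} give a matrix $M$ over $\mathcal M$, that is, $M\in\F_q^{m\times m}$, such that $M(C_0^N)$ is the dual code of a universally $T$-slow secure scheme of rate $k$. For a constant pattern $U$, the space $M(C_0^N)$ is a complement of $U^m$. So $M$ induces a surjection on $(V/U)^m$. Since $V/U\ne0$, the matrix $M$ is invertible. Lemma~\ref{lem:basis} now supplies the basis.
\end{proof}

\subsection{Proof of Security for Polynomial Dwell Time}

We now take $L=n$ and $\mathcal B=\End(V^L)$. A program can then use individual entries of $P$ and $P'$, with respect to fixed bases of $V^L$ and $C_0$. Every $O(1)$ in this subsection is an absolute constant.

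A \emph{branching program} is a directed acyclic graph with a source and a sink, whose edges are labeled by constants or by entries of $P$ or $P'$. It computes the sum, over all paths from the source to the sink, of the product of the labels. Call a function of $(U,U')$ \emph{cheap} if a branching program with $(qn)^{O(1)}$ edges computes it. A matrix of size $n^{O(1)}$ is cheap if its entries are. A quantity with $n^{O(1)}$ possible values, such as a rank or an index, is cheap if the indicator function of each value is.

The following standard operations each multiply the number of edges by at most $(qn)^{O(1)}$. A bounded number of rounds of them therefore preserves cheapness.

\begin{enumerate}
\item[(a)] \emph{Sums and products of $n^{O(1)}$ matrices.} Connect graphs in parallel for a sum. For a product, use one layer of vertices per factor, and replace each edge by the graph of its entry.

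\item[(b)] \emph{Zero tests, inverses and case distinctions.} The indicator of $f=0$ is $1-f^{q-1}$, and the inverse of a nonzero $f$ is $f^{q-2}$. To distinguish $n^{O(1)}$ cases, multiply the formula for each case by its indicator and add.

\item[(c)] \emph{Determinants.} Over any commutative ring, the determinant of order $s$ is computed by a branching program with $s^{O(1)}$ edges, labeled by matrix entries and constants~\cite{MV}. If the entries are polynomials of degree $n^{O(1)}$ in two indeterminates, we obtain each coefficient of the determinant by recording the two degrees in the vertices.

\item[(d)] \emph{Ranks.} For a matrix $R$ over any field, let $\hat R=\left[\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right]$ have order $s$. Mulmuley~\cite{MUL} showed that the highest power of $\eta$ dividing
\[
\det\bigl(\eta I-\diag(1,\zeta,\dots,\zeta^{s-1})\hat R\bigr)
\]
is $\eta^{\,s-2\rank R}$, where $\eta$ and $\zeta$ are indeterminates. Apply (a)--(c).

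\item[(e)] \emph{Bases and linear systems} (cf.~\cite{BGH}). The first basis among a list of vectors consists of those at which the rank of the prefix increases, and this rank gives the position of the vector in the basis. The first row basis and the first column basis of a matrix meet in a nonsingular submatrix. Cramer's rule on that submatrix solves any consistent linear system.

\item[(f)] \emph{Small-memory procedures.} Running $n^{O(1)}$ steps of a deterministic procedure with $n^{O(1)}$ states and cheap transitions amounts to multiplying its transition matrices.
\end{enumerate}

\begin{lemma}\label{lem:cheap}
For $L=n$, there is a repairing program over $\End(V^L)$ of length $(qn)^{O(1)}$.
\end{lemma}

\begin{proof}
We first describe a repair for a given pair. Let $Q\subseteq C_0$ be the image of $D$. Each $\delta(A)$, $A\in\mathcal M$, has its image in $Q$, and Eq.~(\ref{eq:intertwine}) gives
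\[
\rho'(A)D=DA-\delta(A)P .
\]
So $\rho'(A)$ preserves $Q$. Hence $\rho(A)$ preserves $Q$ too, and the two agree on $C_0/Q$.

Let $Y$ be given by Lemma~\ref{lem:flags} for the chains (\ref{eq:chains}). Let $K$ equal $Y$ on $Q$ and the identity on a complement of $Q$ in $C_0$. On $C_0/Q$ we have $K=1$ and $p_\tau=p'_\tau$, so every solution of (\ref{eq:sysA}) or (\ref{eq:sysB}) lies in $Q$. By the choice of $Y$, it is zero. The image of $K-1$ lies in $Q$, so $DZ=K-1$ has a solution $Z$. By Lemma~\ref{lem:condition}, $Z$ is a repair.

Next we check that $Z$ can be chosen cheap. The matrices $D$, $p_\tau$ and $p'_\tau$ are cheap. Distinguish cases according to $d=\rank D$. By (e), take for $(\phi_i)$ and $(\psi_j)$ the first bases among the columns of
\[
[\,p'_1D,\dots,p'_LD\,]\qquad\text{and}\qquad[\,(1-p_{L-1})D,\dots,(1-p_0)D\,].
\]
The numbers $w(i)$ and the vectors $e_i$ in (\ref{eq:bruhat}) are found by (d) and (e), for all $i$ in parallel. So the list to which Lemma~\ref{lem:orders} is applied is cheap.

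Unrolling the induction in that lemma gives its matrix as a product
\[
E_d\cdots E_1E'_1\cdots E'_d .
\]
Here $E_v$ and $E'_v$ are the row operation and the column operation, possibly trivial, that belong to the removal of the index $v$. They can be read directly from the original list. Regard $(a_j,b_j)$ as an arc from $a_j$ to $b_j$ with label $j$, so that the arcs form disjoint cycles. Removing a vertex either deletes a loop, or merges the two arcs at the vertex and keeps the smaller label. Consequently, when $v$ is removed, the arc leaving $v$ ends at the first vertex $\le v$ reached by walking forward from $v$ on the original cycle. Its label is the least label on this walk. The arc entering $v$ is found by walking backward. These two arcs determine $E_v$ and $E'_v$. The walks store $O(1)$ integers bounded by $d$, so the factors are cheap by (f), and their product is cheap by (a).

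Undoing the renumbering of the rows gives $Y$. Extend $(e_i)$ to a basis of $C_0$, form $K$, and solve $DZ=K-1$, using (a) and (e). In total we have used a bounded number of rounds, so $Z$ is cheap.

Finally we turn the branching programs for the entries of $Z$ into a program. For an entry in column $j$ of $Z$, assign the $j$-th coordinate of $s_0$ to the source. In topological order, assign to each other vertex the sum, over its incoming edges, of the label times the value at the tail. The sink then receives the entry of $Z$ times that coordinate of $s_0$.

Every assigned value can be kept as a linear form with constant coefficients in the vectors $s_i$ computed so far. Sums and constant labels need no step. To multiply such a form $\lambda$ by the $(u,v)$ entry of $P$ or $P'$, add one step that applies $P$ or $P'$ to $\lambda$ times the $v$-th basis vector of $V^L$. The product is the $u$-th coordinate of the result. All constant linear maps $C_0\to V^L$ used here extend to elements of $\End(V^L)$. The values at the sinks add up to the coordinates of $Zs_0$, and we have used at most one step per edge.
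\end{proof}

\begin{theorem}\label{thm:poly}
There is an absolute constant $c$ with the following property. For every prime power $q$, all $1\le\mu<n$, and all $m\ge T\ge(qn)^c$, there is an $\F_q$-linear coset coding scheme of rate $n-\mu$ that is universally $T$-slow secure.
\end{theorem}

\begin{proof}
Let $r$ be the length in Lemma~\ref{lem:cheap}, and choose $c$ so that $(qn)^c\ge12nr+2n$ for all parameters. Write $m=nN+L'$ with $n\le L'<2n$. On the first $nN$ slots use the dual code of Lemma~\ref{lem:embed}. On the last $L'$ slots use the dual code of an MRD scheme over $\F_{q^{L'}}$. Their direct sum has dimension $km$. A $T$-slow pattern is $12nr$-slow on the first part and constant on the second, so Eq.~(\ref{eq:criterion}) gives security.
\end{proof}

\subsection{Proof of Vulnerability for $T<n$}

Silva and Kschischang~\cite{SK} showed that full-rate universal security needs $m\ge n$. A standard Fourier argument gives the corresponding statement for the dwell time.

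\begin{theorem}\label{thm:short}
Every universally $T$-slow secure scheme, linear or not, satisfies
\[
H(S)\le n\bigl(m-\min\{\mu,T\}\lfloor m/T\rfloor\bigr).
\]
In particular, if $T<n$, its rate is below $n-\mu$ for all sufficiently large $m$.
\end{theorem}

\begin{proof}
Split the slots into $\lfloor m/T\rfloor$ intervals of length at least $T$. Let $J$ contain $\min\{\mu,T\}$ slots from each interval, and put $X^J=(X^{(t)})_{t\in J}$. If $c\in V^m$ is supported on $J$, then its entries in any one interval span a space of dimension at most $\mu$. So $\sum_tc_t\cdot X^{(t)}$ is a function of $\tilde W$ for some $T$-slow sequence, and it is independent of $S$.

Thus no Fourier coefficient of the distribution of $X^J$ given $S=s$ depends on $s$, and $X^J$ is independent of $S$. Since $\bar X$ determines $S$,
\[
H(S)=H(S|X^J)\le H(\bar X|X^J)\le n(m-|J|).
\]
As $m\to\infty$, the resulting bound on the rate tends to $\max\{0,n-n\mu/T\}$, which is less than $n-\mu$ when $T<n$.
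\end{proof}

Theorems~\ref{thm:poly} and~\ref{thm:short} together give the following.

\begin{corollary}\label{cor}
Let $T^*(q,n,\mu)$ be the least $T$ such that universally $T$-slow secure schemes of rate $n-\mu$ exist for all sufficiently large $m$. Then
\[
n\le T^*(q,n,\mu)\le\lceil(qn)^c\rceil .
\]
\end{corollary}

\subsection{Proof of Vulnerability for Prime $m$ and Large $q$}

Theorem~\ref{thm:basis} uses an intermediate field and a dwell time that grows with $q$. We close by showing that when $\F_{q^m}$ has no intermediate field and $q$ is large, no choice of basis helps.

\begin{theorem}\label{thm:prime}
Let $m\ge n$ be prime, let $q\ge m^4$, and let $1\le\tau<m$. For every MRD scheme of rate $n-\mu$ over $\F_{q^m}$, with any basis, there are matrices $B_1=\dots=B_\tau$ and $B_{\tau+1}=\dots=B_m$, differing in only one row, such that $I(S;\tilde W)>0$. In particular, the scheme is not universally $T$-slow secure for any $T\le m/2$.
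\end{theorem}

\begin{proof}
The row space of $H$ contains a nonzero $y$ whose last $k-1$ coordinates vanish. The coordinates $y_1,\dots,y_{\mu+1}$ are linearly independent over $\F_q$. Otherwise the corresponding word in (\ref{eq:dual}) would lie in $U^m$ for some $\mu$-dimensional $U$, and the scheme would leak to fixed taps. After scaling we may assume that $y_\mu=1$ and $y_{\mu+1}=\theta\notin\F_q$.

Give $\xi\in\F_{q^m}$ the coordinates $v=(\Tr(\alpha_t\xi))_t\in\F_q^m$, and let $\Theta$ be the matrix of multiplication by $\theta$ in these coordinates. Since $m$ is prime, $\theta$ generates $\F_{q^m}$, so the characteristic polynomial of $\Theta$ is irreducible over $\F_q$.

Let $u_1,\dots,u_n$ be the unit vectors of $V$, and put
\[
U(\lambda)=\langle u_1,\dots,u_{\mu-1},\,u_\mu+\lambda u_{\mu+1}\rangle .
\]
The $t$-th entry of the word of $C$ given by $\xi y$ lies in $U(\lambda)$ exactly when $(\Theta v)_t=\lambda v_t$. So tapping $U(\lambda)$ up to slot $\tau$, and $U(\lambda')$ afterwards, leaks information whenever $(\lambda,\lambda')\in\F_q^2$ is a zero of
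\[
f(\lambda,\lambda')=\det\bigl(\diag(\lambda I_\tau,\lambda'I_{m-\tau})-\Theta\bigr).
\]

The homogeneous part of highest degree of $f$ is $\lambda^\tau\lambda'^{\,m-\tau}$. Hence that of any factor of $f$ is a scalar multiple of a monomial, and setting $\lambda'=\lambda$ does not lower the degree of the factor. Since $f(\lambda,\lambda)$ is irreducible over $\F_q$, so is $f$. Over the algebraic closure, $f$ is therefore a product of $e$ conjugate irreducible factors for some $e$. Conjugate factors have the same top monomial, so $e$ divides both $\tau$ and $m$. Thus $e=1$, and $f$ is absolutely irreducible.

An absolutely irreducible projective plane curve of degree $m$ over $\F_q$, singular or not, has at least $q+1-(m-1)(m-2)\sqrt q$ rational points~\cite{AP}. The projective closure of $f=0$ has two points at infinity. Since $\sqrt q\ge m^2$, the polynomial $f$ has at least $(3m-2)\sqrt q-1>0$ zeros in $\F_q^2$. For the last assertion, take $\tau=\lfloor m/2\rfloor$.
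\end{proof}

\section{Conclusion}

We examined whether the impossibility theorem of Shioji et al.\ extends to eavesdroppers who must keep every selection of links for $T$ slots. At the full rate it does when $m$ is prime and $q\ge m^4$, for every $T$ that permits a switch. In general it does not. For an MRD code over a fixed subfield and a suitable basis, the same scheme is perfectly secure at the full rate, with a dwell time independent of the block length. Among all schemes, the least dwell time that permits the full rate for long blocks lies between $n$ and a polynomial in $q$ and $n$.

The dwell times obtained here are large, and we have not tried to optimize them. It remains open whether $T^*(q,n,\mu)$ is bounded independently of $q$, and whether it ever exceeds $n$, the value that suffices when the switching times are known.

\end{document}
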